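# On removing the answer "yes" from learning via queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivalence query either supplies a counterexample or tells the learner that it has finished. Tani showed that monotone DNF formulas and finite automata can be learned without the second kind of answer if the exact number of terms or states is known. We ask whether every learnable class has a parameter with this effect, and show that it does. A class of Littlestone dimension $L$ can be cut into $5L+1$ slices so that a learner who knows the slice of the target never proposes a correct hypothesis, and asks only $O(L\log^2 L)$ more queries than an optimal learner for the whole class. With $L$ slices, no bound in terms of $L$ is possible.

Next, we deduce that for a class with a transitive symmetry group, proper equivalence queries save at most a polylogarithmic factor over membership queries. We also show that polynomial time can be preserved, with polynomially many slices, if the hypothesis class is enlarged. If one-way functions exist, some enlargement is necessary.

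## 1 Introduction

This paper concerns exact identification from Angluin's minimally adequate teacher (MAT), who answers membership and equivalence queries. Polynomial time algorithms are known for deterministic finite automata (dfa) [2], Horn formulas [3], decision trees [6] and many other classes. When hypotheses are arbitrary and only queries are counted, the complexity of a class is its Littlestone dimension, up to a constant factor [4, 13].

Tani [16, 17] separated the two services of an equivalence query: confirming success and giving a counterexample. His *successful counterexample query* (SCEX) provides only the second, and the learner fails if it ever submits the target. He gave two classes learnable from membership queries and SCEX: nonredundant monotone DNF formulas with exactly $k$ terms, and languages whose minimum dfa has exactly $n$ states. Each is one slice of a MAT learnable class, obtained by fixing a small integer. This suggests a question.

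> Can every MAT learnable class be cut into a few slices, each learnable without the answer *yes*? How many slices are needed, and how many extra queries?

Let $C$ have Littlestone dimension $L$. We obtain the following answers.

1. With $L+1$ slices, the number of queries grows by a factor of at most $L$. With $L$ slices it can grow without bound (Section 3).
2. With $5L+1$ slices, the extra cost is only an *additive* $O(L\log^2L)$, for every hypothesis class. For a randomized learner that never errs it is $O(L\log L)$. This is our main result (Section 4).
3. If the symmetries of $C$ act transitively on its concepts, no slicing is needed. If such a class is learnable with $q$ membership and proper equivalence queries, it is learnable with $O(q\log^2q)$ membership queries alone (Section 4).
4. Every polynomial time MAT learnable class of finite concepts has polynomially many slices that are polynomial time learnable from membership queries and SCEX, using enlarged hypotheses. With the original hypotheses this is false if one-way functions exist (Section 5).

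Thus, in the worst case, $\log L+O(1)$ bits of advice are necessary and sufficient to replace the answer *yes*.

The closest earlier work concerns teaching sets [9, 15], which are the query form of Tani's *detectability*. Goldman and Mathias [10] turned runs of query learners into teaching examples. Doliwa, Fan, Simon and Zilles [7] showed that a class can be ordered so that each concept is distinguished from all later ones by at most $L$ examples. The upper bound in item 1 is a short step from their result. Zhou, Rong and Lin [18], adapting an argument of Huang and Lu, recently bounded these teaching sets by $O(d\log^2(2+L/d))$ for VC dimension $d$. Like us, they optimize a potential that tolerates errors. These theorems bound the size of teaching sets, rather than the number of slices or the cost of learning one.

The known passages from teaching to learning [11, 17] spend a whole teaching or specifying set on each hypothesis. In items 2 and 3 they give only a quadratic bound. Proposition 3.4 shows that small teaching sets alone cannot give more, so we introduce a stronger object, the *checklist*.

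## 2 Preliminaries

### 2.1 Classes and slices

Let $X$ be a finite set of *instances*. A *concept* is a function $X\to\{0,1\}$, identified with a subset of $X$, and a *class* is a set of concepts. A *slicing* of a class is a partition of it into subclasses, called *slices*. None of our query upper bounds depends on $|X|$. We write $\log$ for $\log_2$.

### 2.2 Learnability

Let $c$ be the target and $H$ a class of hypotheses. We use three types of queries.

1. *Membership query.* On input $x$, the answer is $c(x)$.
2. *Equivalence query.* On input $h\in H$, the answer is *yes* if $h=c$. Otherwise it is an arbitrary $x$ with $h(x)\ne c(x)$.
3. *SCEX.* This is an equivalence query on which the learner *fails* if $h=c$.

A *MAT learner* uses types 1 and 2. An *SCEX learner* uses types 1 and 3 and must never fail. Both must halt and output the target. Let $Q_H(D)$ and $S_H(D)$ be the least worst-case number of queries of a deterministic MAT learner and SCEX learner for $D$, respectively. We omit $H$ when all hypotheses are allowed.

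A learner for a slice may use hypotheses outside it, just as Tani's algorithms use formulas with fewer terms and automata with fewer states. A randomized SCEX learner must also never fail and always be correct. Its cost is its expected number of queries for the worst target and teacher.

A *teaching set* for $h\in D$ is a set of instances on which no other member of $D$ agrees with $h$. Let $\mathrm{TD}(D)$ be the least $t$ such that every member has a teaching set of size at most $t$. This is the number of membership queries needed to *detect* $D$, that is, to decide whether the target equals a given member.

**Lemma 2.1** (compare [17]). *$\mathrm{TD}(D)\le S_H(D)\le \max\{1,\mathrm{TD}(D)\}\cdot Q_H(D)$.*

**Proof.** Take a run of an SCEX learner on $c$. Any $c'\in D$ that agrees with $c$ on the queried instances and the counterexamples admits the same run, so $c'=c$.

For the second inequality, simulate a MAT learner. A hypothesis outside $D$ can be submitted as SCEX. For a hypothesis in $D$, query its teaching set. This confirms the hypothesis or yields a counterexample. □

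### 2.3 Littlestone dimension

Consider a complete binary tree with an instance at each internal node and labels 0 and 1 on the two outgoing edges. A class $V$ *shatters* the tree if the examples along each branch are consistent with some member of $V$. The *Littlestone dimension* $\mathrm{Ldim}(V)$ is the greatest depth of a shattered tree [13]. Put $\mathrm{Ldim}(\emptyset)=-1$. Note that $\mathrm{Ldim}(V)=0$ exactly when $|V|=1$. Auer and Long [4] proved that $\mathrm{Ldim}(V)\le a\,Q(V)$ for an absolute constant $a$.

Write $V_{x,y}=\{c\in V:c(x)=y\}$. If $V\neq\emptyset$, then $V_{x,0}$ and $V_{x,1}$ cannot both have the dimension of $V$. So there is a hypothesis $\mathrm{soa}(V)$, that of Littlestone's standard optimal algorithm, such that

$$y\ne \mathrm{soa}(V)(x)\ \Longrightarrow\ \mathrm{Ldim}(V_{x,y})<\mathrm{Ldim}(V).\tag{1}$$

In particular $\mathrm{soa}(\{c\})=c$. Fix $\mathrm{soa}(\emptyset)$ arbitrarily. We need a known bound for unions (compare [1]).

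**Lemma 2.2** *If $V\subseteq B_1\cup\dots\cup B_T$ and $\mathrm{Ldim}(B_i)\le \ell$ for all $i$, where $\ell\ge0$, then $\mathrm{Ldim}(V)\le 3\ell+\frac32\log T$.*

**Proof.** Let $V$ shatter a tree of depth $n$. Along a branch consistent with a member of $B_i$, predict by soa of the members of $B_i$ consistent so far. By (1) at most $\ell$ predictions are wrong, and their positions determine the branch. Hence
$$2^n\le T\sum_{j\le \ell}\binom nj\le T\,4^{\ell}(5/4)^n.$$
Now use $\log(8/5)>2/3$. □

## 3 Detectable slices

### 3.1 $L+1$ slices are necessary and sufficient

Call a deterministic MAT learner *normal* if it halts only on receiving *yes*. One more query makes any deterministic MAT learner normal.

**Theorem 3.1** *Let $A$ be a normal learner for $C$ that asks at most $q$ queries before its last one and receives at most $e$ counterexamples. Then $C$ has a slicing into at most $e+1$ slices $D$ with $\mathrm{TD}(D)\le q$.*

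*In particular, if $\mathrm{Ldim}(C)=L\ge1$, there is a slicing into at most $L+1$ slices $D$ with $\mathrm{TD}(D)\le L$ and $S_H(D)\le L\cdot Q_H(C)$ for every $H$.*

A *transcript* is an initial list of queries of $A$ with answers, none of which is *yes*. It *fits* a function $g$ if all its answers are legitimate for the target $g$. This depends only on the values of $g$ at the instances in the transcript. Let $\mathrm{level}(c)$ be the greatest number of counterexamples in a transcript that fits $c$.

**Lemma 3.2** *Let a transcript fit $c\in C$ and contain $\mathrm{level}(c)$ counterexamples. If $A$ is resumed from it and its membership queries are answered by $c$, then its next hypothesis is $c$.*

**Proof.** Being normal, $A$ reaches another equivalence query. If its hypothesis were wrong, we could extend the transcript by one more counterexample. □

**Proof of Theorem 3.1.** Slice $C$ by level. For $c\in C$, take a transcript as in the lemma and extend it by the membership queries preceding the next hypothesis. Suppose $c'$ has the same level and agrees with $c$ on the at most $q$ instances involved. Then the extended transcript fits $c'$. By the lemma, the next hypothesis equals both $c$ and $c'$.

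For the second statement, let $A$ always propose $\mathrm{soa}(V)$, where $V$ consists of the members of $C$ consistent with the answers so far. By (1) we may take $q=e=L$. Apply Lemma 2.1. □

**Proposition 3.3** *Let $|X|\ge L\ge1$, and let $C$ consist of the subsets of $X$ with at most $L$ elements. Then $\mathrm{Ldim}(C)=L$, and every slicing into at most $L$ slices has a slice $D$ with $S(D)\ge\mathrm{TD}(D)\ge\lfloor |X|/L\rfloor$.*

**Proof.** The class realizes all labelings of any $L$ instances. It shatters no deeper tree, since the instances on the all-1 branch of a shattered tree are distinct.

Suppose every concept has a teaching set of size at most $t=\lfloor |X|/L\rfloor-1$ in its slice. Put $c_0=\emptyset$. For $i<L$, obtain $c_{i+1}$ by adding an instance outside $c_i$ and outside the teaching sets of $c_0,\dots,c_i$. This is possible because $(i+1)t+i<L(t+1)\le|X|$. For $i<j$, the concept $c_j$ agrees with $c_i$ on the teaching set of $c_i$. So $c_0,\dots,c_L$ lie in $L+1$ different slices, a contradiction. □

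### 3.2 Detectability alone gives a quadratic bound

The product in Lemma 2.1 cannot be avoided.

**Proposition 3.4** *For every $L\ge2$ there is a class $D$ with $\mathrm{Ldim}(D)\le L$, $\mathrm{TD}(D)\le L+1$ and $S(D)\ge L(L-1)$.*

**Proof.** Let $X$ be the set of nonroot nodes of the complete $L$-ary tree of depth $L$. For each node $v$, let $c_v$ consist of the nonroot nodes on the path from the root to $v$. It has at most $L$ elements, and it is taught by $v$ (unless $v$ is the root) and the children of $v$.

The teacher keeps a node $v$, initially the root, and a set of surviving children of $v$. The concept $c_v$ and all concepts in the subtrees of survivors remain consistent with its answers. So the learner cannot submit $c_v$, and the teacher answers every query according to $c_v$. If the instance involved lies in the subtree of a survivor, that survivor is deleted. When one survivor remains, it becomes the new $v$, with all its children surviving. Each of the $L$ descents takes at least $L-1$ queries, and the learner cannot halt while $v$ is internal. □

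## 4 Learning the slices from membership queries and SCEX

This section proves our main result.

**Theorem 4.1** *Let $\mathrm{Ldim}(C)\le L$, where $L\ge2$. There is a slicing of $C$ into at most $5L+1$ slices such that every slice $D$ has $\mathrm{TD}(D)\le10L$ and, for every hypothesis class $H$,*
$$S_H(D)\le Q_H(C)+O(L\log^2L).$$
*A randomized SCEX learner achieves $Q_H(C)+O(L\log L)$.*

With arbitrary hypotheses, the deterministic bound is optimal within a factor $O(\log^2L)$ for *every* class of dimension $L$. Indeed, $Q(C)\le L$ by (1). By Lemma 2.2, any slicing into $r$ slices has a slice of dimension at least $L/3-\frac12\log r$. If $r$ is polynomial in $L$, that slice requires $\Omega(L)$ queries by [4].

### 4.1 Checklists

**Definition.** Let $h\in D$, and let $x_1,\dots,x_m$ be a list of instances, with repetitions allowed. Let $B(h,k)$ be the set of $c\in D$ that differ from $h$ in at most $k$ positions of the list. The list is a *checklist for $h$ in $D$* if
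$$\mathrm{Ldim}(B(h,k))\le 10k\qquad\text{for every integer }k\ge0.$$

The case $k=0$ says that a checklist is a teaching set. The other cases give the learner a useful alternative. If the target differs from $h$ in many positions, a counterexample is cheap to find. If it differs in few, it lies in a class of small dimension. A checklist remains one when we append instances or pass to a subclass containing $h$.

We build checklists from a predictor that tolerates wrong labels. A *predictor* $P$ maps finite sequences of examples to hypotheses. A sequence $\sigma=(x_1,y_1),\dots,(x_n,y_n)$ is a *mistake sequence* if, for every $i$, the hypothesis of $P$ after the first $i-1$ examples does not give $x_i$ the label $y_i$. Put $\mathrm{err}_c(\sigma)=|\{i:c(x_i)\ne y_i\}|$.

The following lemma is a standard use of weighted majority [14]; see also [4, 8].

**Lemma 4.2** *There is a predictor such that $|\sigma|\le5L+5\,\mathrm{err}_c(\sigma)$ for every mistake sequence $\sigma$ and every $c\in C$.*

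**Proof.** Keep a multiset of pairs $(V,j)$ with $\emptyset\neq V\subseteq C$, initially just $(C,0)$. Give $(V,j)$ weight $4^{\mathrm{Ldim}(V)-j}$, and predict by the weighted majority of the hypotheses $\mathrm{soa}(V)$. On an example $(x,y)$, replace every pair having $\mathrm{soa}(V)(x)\ne y$ by the two pairs $(V,j+1)$ and $(V_{x,y},j)$. Omit the second if $V_{x,y}$ is empty.

By (1), each new pair has at most a quarter of the weight of the old one. A mistake replaces at least half of the total weight, so it multiplies the total by at most $3/4$. By induction there is always a pair with $c\in V$ and with $j$ at most the number of errors of $c$ so far. Therefore
$$4^{-\mathrm{err}_c(\sigma)}\le(3/4)^{|\sigma|}\,4^L.$$
The claim follows from $(4/3)^5>4$. □

Fix this predictor. The parameter that takes the place of the number of terms or states is
$$\mathrm{rank}(c)=\max\{\,|\sigma|-10\,\mathrm{err}_c(\sigma):\ \sigma\text{ is a mistake sequence}\,\}.$$
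By Lemma 4.2 and the empty sequence, it is an integer between $0$ and $5L$.

**Lemma 4.3** *Every $h\in C$ has a checklist of length at most $10L$ in the class $\{c\in C:\mathrm{rank}(c)\le\mathrm{rank}(h)\}$.*

**Proof.** Let $\sigma$ attain $\mathrm{rank}(h)$, and take the list of its instances. Since the rank is nonnegative, $\mathrm{err}_h(\sigma)\le|\sigma|/10$. Lemma 4.2 gives $|\sigma|\le5L+|\sigma|/2$, so $|\sigma|\le10L$.

Suppose $B(h,k)$ shatters a tree of depth $\ell$. Feed $\sigma$ to the predictor. Then descend the tree, at each node choosing the label opposite to the prediction and feeding that example to the predictor. This gives a sequence $\rho$ of length $\ell$ such that $\sigma\rho$ is a mistake sequence. Some $c\in B(h,k)$ is consistent with $\rho$, and so $\mathrm{err}_c(\sigma\rho)\le\mathrm{err}_h(\sigma)+k$. Hence
$$\mathrm{rank}(h)\ge\mathrm{rank}(c)\ge|\sigma|+\ell-10\,\mathrm{err}_h(\sigma)-10k=\mathrm{rank}(h)+\ell-10k.$$
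Thus $\ell\le10k$. □

### 4.2 Classes with short checklists are learnable from SCEX

In this subsection every member of $D$ has a checklist in $D$ of length at most $m$, where $m\ge2$. We fix one for each member and pad it to length exactly $m$. Since $D=B(h,m)$, we have $\mathrm{Ldim}(D)\le10m$. Throughout, $V$ denotes the set of members of $D$ consistent with all answers so far. It is updated after each query.

**Lemma 4.4** *There is a deterministic SCEX learner for $D$ that asks $O(m\log^2m)$ queries and submits only hypotheses outside $D$.*

The algorithm LEARN_SLICE is given in Figure 1. Let $T$ be the least positive integer with
$$T\ge10m+120\,m\ln(Tm+1).\tag{2}$$
Then $T=O(m\log m)$. The algorithm works in phases of $T$ rounds. Round $i$ examines one checklist $x_{i,1},\dots,x_{i,m}$ but queries only one position of it.

To choose that position we use the experts of Ben-David, Pál and Shalev-Shwartz [5]. Suppose a phase starts with $V=V_0$ of dimension $d$. An *expert* is a set $I\subseteq\{1,\dots,T\}\times\{1,\dots,m\}$ with $|I|\le d$. It keeps a class $U$, initially $V_0$, and processes the positions $(i,j)$ in lexicographic order. It gives $(i,j)$ the label $y=\mathrm{soa}(U)(x_{i,j})$ if $(i,j)\notin I$, and the opposite label otherwise. It then replaces $U$ by the subclass consistent with that label.

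There are at most $(Tm+1)^d$ experts, and their labels in round $i$ depend only on the first $i$ checklists. Whatever checklists occur, every $c\in V_0$ has an expert that labels all positions as $c$ does. To obtain it, follow the labels of $c$ and let $I$ be the set of positions where soa errs. By (1), $|I|\le d$.

```
V := D;
While Ldim(V) ≥ 6 log T do                          % one phase %
    d := Ldim(V);  k := floor(d/120);
    create the experts for V, all of them active;
    For i := 1 to T do                              % one round %
        While soa(V) ∉ D do ask SCEX(soa(V));
        h_i := soa(V);
        let x_{i,1}, ..., x_{i,m} be the checklist of h_i;
  (a)   deactivate each expert whose labels differ from h_i
            in at most k positions of this checklist;
        choose j so that as many active experts as possible
            differ from h_i at position (i,j);
        ask the membership query x_{i,j};
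  (b)   deactivate each expert whose label at (i,j) differs
            from the answer
    end
end
While |V| > 1 do                                    % final loop %
    If soa(V) ∉ D then ask SCEX(soa(V))
    else query the whole checklist of soa(V)
end
output the member of V
```

Figure 1: The algorithm LEARN_SLICE

**Proof of Lemma 4.4.** The target always lies in $V$, and no member of $D$ is submitted. By (1) each SCEX lowers $\mathrm{Ldim}(V)$, so there are at most $10m$ of them.

We claim that each phase at least halves $\mathrm{Ldim}(V)$. After step (a) of round $i$, every active expert differs from $h_i$ in at least $k+1$ of the $m$ positions. So at least a fraction $(k+1)/m$ of the active experts differ from $h_i$ at the chosen position. If the answer agrees with $h_i$, step (b) deactivates all of these. If it disagrees, $\mathrm{Ldim}(V)$ drops by (1), and this happens in at most $d$ rounds. Hence the number of active experts at the end of the phase is at most
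$$(Tm+1)^d\exp\!\Big(-\frac{(T-d)(k+1)}m\Big)<1.$$
Here we used (2), $d\le10m$ and $k+1>d/120$.

Let $c$ belong to $V$ at the end of the phase. The expert that labels as $c$ does has been deactivated. This did not happen in step (b), because $c$ is consistent with all answers. So it happened in step (a), and $c\in B(h_i,k)$ for some $i$. Thus $V\subseteq\bigcup_{i\le T}B(h_i,k)$, and Lemma 2.2 gives
$$\mathrm{Ldim}(V)\le30k+\tfrac32\log T\le \frac d4+\frac d4 .$$
This proves the claim. There are therefore $O(\log m)$ phases, each with $T$ membership queries.

Each pass of the final loop lowers the dimension, since it either contradicts $\mathrm{soa}(V)$ or confirms a teaching set. So this loop asks at most $6m\log T$ queries. □

**Lemma 4.5** *There is a randomized SCEX learner for $D$ that asks $O(m\log m)$ queries in expectation and submits only hypotheses outside $D$.*

**Proof.** While $d=\mathrm{Ldim}(V)\ge1$, put $h=\mathrm{soa}(V)$. If $h\notin D$, submit it. Otherwise make the following *pass*. Query the positions of the checklist of $h$ in uniformly random order, until an answer differs from $h$ or the list is exhausted. If this took $\tau$ queries, then with probability $\tau/m$ query all remaining positions.

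Every submission and every pass lowers $d$. Condition on the history before a pass. Its expected cost is at most $2\,\mathbb E\tau$. Let the target differ from $h$ in exactly $k$ positions, and put $\Psi(d)=\sum_{j=1}^d1/j$.

- Suppose $k>d/20$. Then $\mathbb E\tau=(m+1)/(k+1)\le m/k\le20m/d$, and $\Psi$ drops by at least $1/d$.
- Suppose $k\le d/20$. With probability at least $\mathbb E\tau/m$ the whole list is queried. In that event $V\subseteq B(h,k)$ afterwards, so the new dimension is at most $d/2$ and $\Psi$ drops by at least $1/2$.

In both cases the expected cost is at most $40m$ times the expected drop of $\Psi$. Summing over the passes and adding the submissions gives at most $40m\,\Psi(10m)+10m$ expected queries. □

### 4.3 Returning to the given hypothesis class

**Proof of Theorem 4.1.** Slice $C$ by rank, and let $D$ be a slice. By Lemma 4.3 its members have checklists of length at most $m=10L$, so $\mathrm{TD}(D)\le10L$. Let $M$ be the learner of Lemma 4.4 or Lemma 4.5. Let $A$ be a MAT learner for $C$ attaining $Q_H(C)$.

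Run $A$ and $M$ side by side, passing their membership queries to the teacher. Suppose both are waiting, with hypotheses $h_A$ and $h_M$.

- If $h_A=h_M$, this hypothesis lies in $H\setminus D$. Submit it as SCEX and give the counterexample to both.
- If $h_A\ne h_M$, ask a membership query at an instance where they differ. Give that instance as a counterexample to the learner that was wrong.

Stop when either learner halts, and copy its output. All simulated answers are legitimate, and each real query advances at least one learner. So the total number of queries is at most $Q_H(C)$ plus the number asked by $M$. □

### 4.4 Transitive classes are learnable from membership queries

A *symmetry* of $C$ is a permutation $\pi$ of $X$ such that $c\circ\pi\in C$ for all $c\in C$. Call $C$ *transitive* if any member is carried to any other by a symmetry. Examples are the labeled copies of a fixed graph, and the functions obtained from a fixed Boolean function by permuting and negating variables.

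**Corollary 4.6** *Let a transitive class $C$ be learnable with $q\ge2$ membership and equivalence queries, using hypotheses from $C$. Then it is learnable with $O(q\log^2q)$ membership queries alone. A randomized learner that never errs needs only $O(q\log q)$ in expectation.*

**Proof.** By [4] we may take $L=O(q)$. By Lemma 4.3, a concept $h$ of greatest rank has a checklist $(x_j)$ of length at most $10L$ in all of $C$. For a symmetry $\pi$, the map $c\mapsto c\circ\pi$ permutes $C$ and preserves the dimension of subclasses. So $(\pi^{-1}x_j)$ is a checklist for $h\circ\pi$, and every member of $C$ has a checklist.

Now follow Section 4.3 with $D=H=C$. We always have $h_A\in C$ and $h_M\notin C$, so only membership queries are asked. □

Without transitivity there is no bound in terms of $q$, as the class of Proposition 3.3 with $L=1$ shows.

## 5 Polynomial time learnability

The learners of Section 4 need not be efficient. We now consider a family $(C_n)$, where $C_n$ is a class of subsets of $\Sigma^n$ and $\Sigma=\{0,1\}$. As in [16], concepts are regarded as subsets of $\Sigma^*$. Hypotheses have representations that can be evaluated in polynomial time. A MAT learner is given $0^n$ and proposes subsets of $\Sigma^n$. An SCEX learner for a slicing is also given the index of the slice containing the target. We do not require this index to be efficiently computable.

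### 5.1 Enlarged hypotheses preserve polynomial time

**Theorem 5.1** *Let $(C_n)$ have a deterministic polynomial time MAT learner $A$ that receives at most $e(n)$ counterexamples. Then there are slicings of the $C_n$ into at most $e(n)+1$ slices, and one deterministic polynomial time SCEX learner for all the slices. Its hypotheses are subsets of $\Sigma^n\cup\Sigma^N$ for a polynomial $N=N(n)>n$, and its output is a hypothesis of $A$.*

The idea is to make the teacher find the longest transcript required by Lemma 3.2.

**Proof.** We may assume that $A$ is normal and runs in time $p(n)$. Slice by level, and let the target $c$ have level $t$. Encode each transcript that $A$ produces within $p(n)$ steps by its list of answers, padded to a fixed polynomial length $N>n$. For a hypothesis $h$ of $A$, let
$$W(h)=\{w\in\Sigma^N:\ w\text{ encodes a transcript that fits }h\text{ and has }t\text{ counterexamples}\}.$$
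Membership in $W(h)$ is decidable in polynomial time by simulating $A$.

Run a main copy of $A$. Whenever it proposes $h$, submit $h\cup W(h)$ as SCEX. This never fails. If $h\ne c$, the submitted set differs from $c$ on $\Sigma^n$. If $h=c$, then $W(h)\ne\emptyset$ by the definition of level, whereas $c$ has no string of length $N$.

A counterexample of length $n$ is passed to the main copy. Any other counterexample is some $w\in W(h)$. In that case, ask membership queries at all instances in the transcript $w$.

- If some answer differs from $h$, pass that instance to the main copy as a counterexample.
- Otherwise the transcript fits $c$. Resume $A$ from it, answering its membership queries, and output its next hypothesis. This is $c$ by Lemma 3.2.

The main copy receives only legitimate counterexamples, hence at most $t$ of them. So the algorithm halts after at most $t+1$ submissions, each followed by polynomial work. □

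This applies, for instance, to Horn formulas and to decision trees of polynomial size [3, 6].

### 5.2 The original hypotheses do not suffice

**Theorem 5.2** *Suppose one-way functions exist. Then there is a family $(C_n)$ with the following properties.*

1. *It is polynomial time learnable with three equivalence queries whose hypotheses lie in $C_n$.*
2. *No slicing into polynomially many slices has a deterministic polynomial time SCEX learner whose hypotheses lie in $C_n$.*

By Theorem 4.1, a constant number of slices and queries suffices for this family. The obstacle is therefore purely computational.

**Proof.** One-way functions give Lamport's one-time signatures [12] for messages of length $2\lambda$. Keys and signatures have fixed lengths polynomial in $\lambda$. Verification is deterministic and accepts every honest signature. No probabilistic polynomial time algorithm, given a random public key and a signature on one message of its choice, signs a different message with nonnegligible probability.

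Instances are tuples $(p,a,b,s)$, of total length $n=n(\lambda)$, with $a,b\in\Sigma^\lambda$. Call one *valid* if $a\ne b$ and $s$ is accepted as a signature of $ab$ under the public key $p$. For each $p$ and each $u\in\Sigma^\lambda$, put
$$c_{p,u}=\{(p,a,b,s)\text{ valid}:\ u\in\{a,b\}\}.$$
Let $C_n$ consist of these concepts and $\emptyset$. For other lengths $n$ put $C_n=\{\emptyset\}$. A counterexample $(p,a,b,s)$ to $\emptyset$ leaves only the candidates $c_{p,a}$ and $c_{p,b}$. This proves (1).

Suppose $M$ contradicts (2), with $r=r(n)$ slices. Let $\lambda$ be large and let $p$ be an honestly generated key. Among the first $r+1$ strings of $\Sigma^\lambda$ there are $a\ne b$ such that $c_{p,a}$ and $c_{p,b}$ lie in the same slice $t$. These two concepts differ, because a signature of $ab'$ exists for any $b'\notin\{a,b\}$.

A forger guesses such $a,b,t$, and is right with probability at least $(r+1)^{-3}$. It obtains a signature $s$ of $ab$, puts $z=(p,a,b,s)$, and runs $M$ on the index $t$ up to its time bound. It answers every SCEX with $z$. It answers a membership query by the common value of $c_{p,a}$ and $c_{p,b}$, as long as they agree.

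Suppose the guess is right. Inductively, the run is legitimate for both targets. Indeed, $M$ can then submit neither of them, and no other member of $C_n$ contains $z$. Since $M$ cannot output both targets, it must query an instance on which they differ. That instance is valid under $p$, and its two message halves include exactly one of $a,b$. So it contains a signature of a message other than $ab$, a contradiction. □

## 6 Concluding remarks

The role played by the number of terms or states in Tani's examples can be filled in every class. The parameter needs $L+1$ values in the worst case, and with $5L+1$ values the answer *yes* can be removed at a nearly linear additive cost.

Three points remain unsettled. We do not know whether the logarithmic factors in Theorem 4.1 and Corollary 4.6 are necessary. We do not know whether a nearly linear cost is possible with exactly $L+1$ slices. Finally, it is open whether Theorem 5.1 holds when the hypotheses are arbitrary polynomial size circuits on $\Sigma^n$ alone.

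## References

[1] Alon, N., A. Beimel, S. Moran and U. Stemmer : Closure properties for private classification and online prediction, *Proceedings of COLT* (2020).

[2] Angluin, D. : Learning regular sets from queries and counterexamples, *Information and Computation, 75* (1987), pp.87-106.

[3] Angluin, D., M. Frazier and L. Pitt : Learning conjunctions of Horn clauses, *Machine Learning, 9* (1992), pp.147-164.

[4] Auer, P. and P. M. Long : Structural results about on-line learning models with and without queries, *Machine Learning, 36* (1999), pp.147-181.

[5] Ben-David, S., D. Pál and S. Shalev-Shwartz : Agnostic online learning, *Proceedings of COLT* (2009).

[6] Bshouty, N. H. : Exact learning Boolean functions via the monotone theory, *Information and Computation, 123* (1995), pp.146-153.

[7] Doliwa, T., G. Fan, H. U. Simon and S. Zilles : Recursive teaching dimension, VC-dimension and sample compression, *Journal of Machine Learning Research, 15* (2014), pp.3107-3131.

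[8] Filmus, Y., S. Hanneke, I. Mehalel and S. Moran : Optimal prediction using expert advice and randomized Littlestone dimension, *Proceedings of COLT* (2023).

[9] Goldman, S. A. and M. J. Kearns : On the complexity of teaching, *Journal of Computer and System Sciences, 50* (1995), pp.20-31.

[10] Goldman, S. A. and H. D. Mathias : Teaching a smarter learner, *Journal of Computer and System Sciences, 52* (1996), pp.255-267.

[11] Hegedűs, T. : Generalized teaching dimensions and the query complexity of learning, *Proceedings of COLT* (1995).

[12] Lamport, L. : *Constructing digital signatures from a one way function.* Technical Report CSL-98, SRI International (1979).

[13] Littlestone, N. : Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning, 2* (1988), pp.285-318.

[14] Littlestone, N. and M. K. Warmuth : The weighted majority algorithm, *Information and Computation, 108* (1994), pp.212-261.

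[15] Shinohara, A. and S. Miyano : Teachability in computational learning, *New Generation Computing, 8* (1991), pp.337-347.

[16] Tani, S. : On the role of equivalence queries in learning via queries, *RIMS Kôkyûroku, 754* (1991), pp.25-34.

[17] Tani, S. : On the role of equivalence queries in learning via queries, *IEICE Transactions on Information and Systems, E75-D*, no. 4 (1992).

[18] Zhou, J., H. Rong and C. Lin : Stable sample compression and recursive teaching at finite Littlestone dimension, arXiv:2612.25536 (2026).
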